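\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}_i^\pi}
\newcommand{\Loss}{\mathcal{L}_i^\pi}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\ov}{\overline{V}}
\newcommand{\uv}{\underline{V}}
\newcommand{\epsf}{\varepsilon_{\F}}
\newcommand{\epsff}{\varepsilon_{\F,\F}}
\newcommand{\epsa}{\varepsilon_{\mathrm{apx}}}
\newcommand{\res}{\Pi_i^{\dagger}}
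\newcommand{\ext}{\Pi^{\mathrm{ext}}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\sub}{\mathrm{subopt}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\tpi}{\widetilde{\pi}}

\title{A Short Proof for Offline Equilibrium Learning\\
with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Zhang, Bai and Jiang (2023) on learning Nash,
correlated and coarse correlated equilibria of a Markov game from offline
data, and prove it from first principles in about a page. The statistical
step is one completed square, which bounds the exponential moment of the
loss advantage of any competitor over a given function in terms of that
function's Bellman error alone. The game-theoretic step is an identity: the
theorem's trade-off between coverage and suboptimality equals the width of a
confidence interval for a player's gain from deviating. We keep the
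algorithm, the approximate realizability assumption and the error bound, and
we allow a smaller confidence threshold. The same square gives the
accompanying bound on interval widths and the V-type guarantee. We also show
that the threshold must account for the number of players, a point left
implicit in the original union bound.
\end{abstract}

\section{Introduction}

In offline multi-agent reinforcement learning (RL), a learner receives a
fixed batch of transitions from a Markov game and must return a joint policy
from which no player gains much by deviating. \citet{zbj}, henceforth ZBJ,
treat this problem under general function approximation. Their algorithm,
Bellman-Consistent Equilibrium Learning (BCEL), builds a confidence interval
for the return of each policy and minimizes the resulting upper bound on the
equilibrium gap. Their main theorem says that the output competes with every
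candidate policy, at a price that adapts to which deviations the data
cover.\footnote{This is Theorem~3 of ZBJ. We use the numbering of their arXiv
version.}

The original proof passes through seven lemmas. Most of the work goes into
showing that an approximate Q-function survives the test that defines the
intervals. For this, ZBJ prove a uniform two-sided Bernstein-type inequality,
locate an empirical risk minimizer by solving a quadratic inequality, and
substitute the result into the first inequality. This raises a question:

\begin{center}
\emph{Can the guarantee be proved without knowing anything about the
empirical minimizer?}
\end{center}

\paragraph{One completed square}
It can. Suppose $f$ and $g$ predict a label $y\in[0,1]$, and miss its
conditional mean by $u$ and $v$. Hoeffding's lemma gives
\[
\E\, e^{(f-y)^2-(g-y)^2}\le e^{2u^2-(u+v)^2/2}\le e^{2u^2}.
\]
The competitor $g$ has disappeared. By Markov's inequality and a union bound,
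a function with small Bellman error is therefore unlikely to be beaten by much
by any member of the class, and this is exactly the test that BCEL applies.

\paragraph{The trade-off is an interval width}
The bound of ZBJ minimizes a coverage term plus a suboptimality term over
deviation policies. We observe that the minimum is always attained by the
\emph{pessimistic} best response, and that it equals the distance between the
natural upper and lower estimates of the player's gain. The theorem then
follows by comparing these two estimates. The whole proof is in
Appendix~\ref{app:main}.

\paragraph{Interval widths and the V-type variant}
Keeping the negative square above yields the bound of ZBJ on interval widths.
One more use of convexity handles importance weights, so the V-type theorem
needs no concentration analysis of its own (Section~\ref{sec:v}).

\subsection{Related Work}

\paragraph{Offline RL}
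The debiased squared loss is due to \citet{antos}. The version spaces, the
coverage coefficient and the split into on-support and off-support error are
due to \citet{xie}, whose analysis ZBJ adapt. \citet{survey} explain, in the
exactly realizable case, that validity of the intervals needs no completeness.
\citet{nta} analyze version spaces with Freedman's inequality under sup-norm
approximation errors; here only mean-square errors are assumed small.
\citet{zw} derive a single-agent oracle inequality from confidence intervals.
The telescoping identity we use is standard \citep[e.g.,][]{xj}.

\paragraph{Exponential moments of the squared loss}
The method behind our Lemma~\ref{lem:square} is classical. Its case $u=0$ is
the central condition, or stochastic mixability, for well-specified regression
\citep{mw,vanerven}. Related calculations underlie the least-squares
confidence sets of \citet{rvr} and the posterior sampling analysis of
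\citet{dann}, and \citet{hong} apply Hoeffding's lemma to transition noise in
misspecified online RL. Our contribution is to use this method in a form that
removes the competitor before averaging, so that mean-square misspecification
costs a single line.

\paragraph{Offline Markov games}
Minimizing an optimistic best-response value minus a pessimistic value goes
back to \citet{cuidu} in the tabular case. \citet{makkar} obtain an adaptive
bound like that of ZBJ for mean-field models, and \citet{cz} replace pessimism
by KL regularization. These works concern other models or algorithms. We know
of no earlier proof of the theorem considered here besides the original.

\section{Preliminaries}

\paragraph{Notations}
We write $[m]=\{1,\dots,m\}$, $x_+=\max(x,0)$, $\|f\|_d^2=\E_d[f^2]$ and
$f(s,\pi)=\E_{\bfa\sim\pi(\cdot|s)}f(s,\bfa)$. All policy and function
classes are finite and nonempty, and $\delta\in(0,1)$.

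\subsection{Multi-player General-sum Markov Games}
A game has $m$ players, a finite state space $\Scal$, a finite joint action
space $\Acal=\prod_i\Acal_i$, a transition kernel $P$, rewards
$r_i:\Scal\times\Acal\to[0,R_{\max}]$, a discount $\gamma\in[0,1)$ and an
initial state $s_0$. Put $\Vmax=R_{\max}/(1-\gamma)$. A stationary, possibly
correlated, joint policy $\pi$ has returns and occupancy
\[
V_i^\pi=\E_\pi\sum_{t\ge0}\gamma^t r_i(s_t,\bfa_t),\qquad
d^\pi(s,\bfa)=(1-\gamma)\sum_{t\ge0}\gamma^t\,{\Pr}_\pi(s_t=s,\bfa_t=\bfa),
\]
both computed from $s_0$. Its Bellman operators are $\T f=r_i+\gamma P^\pi f$,
where $(P^\pi f)(s,\bfa)=\E_{s'\sim P(\cdot|s,\bfa)}f(s',\pi)$.

\subsection{Offline learning of Markov games}
The dataset $\mathcal D$ holds $n$ i.i.d.\ tuples $(s,\bfa,\mathbf r,s')$ with
$(s,\bfa)\sim d_D$, $\mathbf r_i=r_i(s,\bfa)$ and $s'\sim P(\cdot|s,\bfa)$.
The learner chooses from a policy class $\Pi$. For player $i$ it evaluates the
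policies in a class $\ext_i\supseteq\Pi$, defined in Section~\ref{sec:eq},
using a class $\F_i$ of functions $\Scal\times\Acal\to[0,\Vmax]$. The two
assumptions below are those of ZBJ. The main theorem uses only the first.

\begin{assumption}[Approximate realizability]\label{asm:real}
For each $i$ and $\pi\in\ext_i$, some $f_i^\pi\in\F_i$ satisfies
$\|f_i^\pi-\T f_i^\pi\|_d^2\le\epsf$ for all
$d\in\{d_D\}\cup\{d^{\pi'}:\pi'\in\ext_i\}$.
\end{assumption}

\begin{assumption}[Approximate completeness]\label{asm:comp}
For each $i$, $\pi\in\ext_i$ and $f\in\F_i$, some $f'\in\F_i$ satisfies
$\|f'-\T f\|_{d_D}^2\le\epsff$.
\end{assumption}

\paragraph{Data coverage}
For a distribution $d$, let $\mathscr C(d;d_D,\F_i,\pi)$ be the least $C\ge0$
such that $\|f-\T f\|_d^2\le C\|f-\T f\|_{d_D}^2$ for all $f\in\F_i$, or
$\infty$ if there is none.

\section{Equilibria}\label{sec:eq}

An equilibrium notion assigns to each $\pi\in\Pi$ and player $i$ a
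\emph{response class} $\res(\pi)$ of joint policies.
\begin{enumerate}
\item For Nash equilibrium (NE) and coarse correlated equilibrium (CCE),
$\res(\pi)=\{\pi'_i\times\pi_{-i}:\pi'\in\Pi\}$, where subscripts denote the
marginals of player $i$ and of the other players. For NE the candidates are
product policies.
\item For correlated equilibrium (CE), a class $\Phi_i$ of maps
$\Scal\times\Acal_i\to\Acal_i$ is given. Each $\phi\in\Phi_i$ contributes the
policy that draws $\bfa\sim\pi(\cdot|s)$ and replaces $\bfa_i$ by
$\phi(s,\bfa_i)$.
\end{enumerate}
In each case the quantity to be made small is
\[
\Gap(\pi)=\max_{i\in[m]}\Big(\max_{\pi^\dagger\in\res(\pi)}
V_i^{\pi^\dagger}-V_i^\pi\Big).
\]
Let $\ext_i=\Pi\cup\bigcup_{\pi\in\Pi}\res(\pi)$ and $\ext=\bigcup_i\ext_i$.
Our proofs apply to arbitrary finite nonempty response classes, so we drop the
equilibrium notion from the notation.

\section{Information-Theoretic Results}\label{sec:main}

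\subsection{Algorithm}
We recall BCEL with threshold $\beta$. For $i\in[m]$ and $\pi\in\ext_i$,
define the loss and the version space
\begin{align*}
\Loss(g,f)&=\frac1n\sum_{(s,\bfa,\mathbf r,s')\in\mathcal D}
\big(g(s,\bfa)-\mathbf r_i-\gamma f(s',\pi)\big)^2,\\
\F_i^{\pi,\beta}&=\big\{f\in\F_i:\ \Loss(f,f)-\Loss(g,f)\le\beta
\text{ for all }g\in\F_i\big\}.
\end{align*}
Let $\ov_i^\pi$ and $\uv_i^\pi$ be the largest and smallest values of
$f(s_0,\pi)$ on $\F_i^{\pi,\beta}$, attained by $f_i^{\pi,\max}$ and
$f_i^{\pi,\min}$. The output $\hpi$ is any minimizer over $\Pi$ of
\begin{equation}\label{eq:U}
\widehat{\Gap}(\pi)=\max_{i\in[m]}U_i(\pi),\qquad
U_i(\pi)=\max_{\pi^\dagger\in\res(\pi)}\ov_i^{\pi^\dagger}-\uv_i^\pi .
\end{equation}

\subsection{Theoretical guarantees}
We allow any fixed threshold with
\begin{equation}\label{eq:beta}
\beta\ \ge\ \frac{\Vmax^2\log(N/\delta)}{n}+7\epsf,
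\qquad N=\sum_{i=1}^m|\F_i||\ext_i|.
\end{equation}
The guarantee is stated through the widths $\Delta_i^\pi=\ov_i^\pi-\uv_i^\pi$.
The following proposition relates them to coverage. It is not used in the
proof of the theorem.

\begin{proposition}[Interval width; Proposition 2 of ZBJ]\label{prop:width}
Under Assumption~\ref{asm:comp} and \eqref{eq:beta}, with probability at least
$1-\delta$, for every $i$ and $\pi\in\ext_i$ with a nonempty version space,
and every distribution $d$,
\[
(1-\gamma)\Delta_i^\pi\le\sqrt{\mathscr C(d;d_D,\F_i,\pi)}\;\epsa
+\sum_{s,\bfa}(d^\pi-d)_+(s,\bfa)\,
\big(\Delta f_i^\pi-\gamma P^\pi\Delta f_i^\pi\big)(s,\bfa),
\]
where $\epsa=2\sqrt{10\beta+60\epsff}$ and
$\Delta f_i^\pi=f_i^{\pi,\max}-f_i^{\pi,\min}$.
\end{proposition}

\begin{theorem}[Main theorem; Theorem 3 of ZBJ]\label{thm:main}
Under Assumption~\ref{asm:real} and \eqref{eq:beta}, with probability at least
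$1-\delta$, all version spaces are nonempty and every $\pi\in\Pi$ satisfies
\begin{equation}\label{eq:main}
\Gap(\hpi)\le\Gap(\pi)+\frac{4\sqrt{\epsf}}{1-\gamma}
+\max_{i\in[m]}\min_{\tpi\in\res(\pi)}
\Big(\Delta_i^{\tpi}+\Delta_i^\pi+\sub_i^\pi(\tpi)\Big),
\end{equation}
where $\sub_i^\pi(\tpi)=\max_{\pi^\dagger\in\res(\pi)}
\ov_i^{\pi^\dagger}-\ov_i^{\tpi}$.
\end{theorem}

ZBJ state these results for the particular threshold
\begin{equation}\label{eq:orig}
\beta=\frac{80\Vmax^2\log(K/\delta)}{n}+30\epsf,
\qquad K=|\F||\ext|,\quad \F=\bigcup_i\F_i .
\end{equation}
Their union bound over players carries no factor $m$, so it implicitly counts
the functions of different players separately. This is case (a) below.
Case (b) shows that shared functions may also be counted once, unless $m$ is
astronomically large.

\begin{corollary}[Original threshold]\label{cor:orig}
Let $\beta$ be given by \eqref{eq:orig}, where either
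\textup{(a)} $|\F|=\sum_i|\F_i|$ and $m$ is arbitrary, or
\textup{(b)} $|\F|$ counts shared functions once and $6m\le(K/\delta)^{79}$.
Under their respective assumptions, the conclusions of
Proposition~\ref{prop:width} and Theorem~\ref{thm:main} each hold with
probability at least $1-\delta/6$, and
\[
\epsa=O\Big(\Vmax\sqrt{\log(K/\delta)/n}+\sqrt{\epsf+\epsff}\Big).
\]
\end{corollary}

The factor $6$ lets both conclusions hold for NE, CE and CCE simultaneously
with probability $1-\delta$. Some restriction on $m$ in (b) is necessary:
without one, \eqref{eq:main} is false (Appendix~\ref{app:players}).

\subsection{Comparison with the original proof}
The table shows what replaces each part of the original argument.
\begin{center}
\begin{tabular}{lll}
\toprule
Step & ZBJ & This paper\\
\midrule
$f_i^\pi$ lies in the version space & Lemmas 8--10
 & the square \eqref{eq:square}, then Markov\\
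The intervals are valid & Lemmas 11, 12, 20
 & the same telescoping sum, \eqref{eq:tele}\\
From intervals to the gap & Lemma 14, proof of Theorem 3
 & the identity \eqref{eq:identity}\\
\midrule
Bellman error on the version space & Lemmas 8, 13
 & the square \eqref{eq:square} again\\
V-type variant & Lemmas 15--19
 & the convexity bound \eqref{eq:weight}\\
\bottomrule
\end{tabular}
\end{center}

The main saving is in the first row. We do not bound the variance of the
excess loss, analyze an empirical minimizer, or solve a quadratic inequality.
That row could also be shortened by the usual regression argument
\citep[cf.][]{lee}, which compares both $f_i^\pi$ and its competitor with
$\T f_i^\pi$. This still takes a variance bound, Bernstein's inequality for
each comparison, and a step to absorb the square roots. The completed square
does the work of all three.

The identity in the third row also explains the bound. The optimistic value of
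$\tpi$ cancels in $\Delta_i^{\tpi}+\sub_i^\pi(\tpi)$, so the best trade-off is
achieved by a deviation with the largest \emph{lower} estimate. The optimistic
best response, which makes $\sub_i^\pi$ vanish, is still a convenient choice.
If $\mathscr C(d^{\pi'};d_D,\F_i,\pi')\le C$ for all $i$ and
$\pi'\in\res(\pi)\cup\{\pi\}$, this choice and Proposition~\ref{prop:width}
give the rate under unilateral coverage,
\[
\Gap(\hpi)\le\Gap(\pi)+\frac{4\sqrt{\epsf}+2\sqrt C\,\epsa}{1-\gamma}.
\]

\section{V-type Function Approximation}\label{sec:v}

ZBJ also give a variant with classes $\G_i$ of functions
$\Scal\to[0,\Vmax]$. Write $d_D(s,\bfa)=d_S(s)d_A(\bfa|s)$, where $d_A$ is
known and positive, and let $C_A(\pi)=\max_{s,\bfa}\pi(\bfa|s)/d_A(\bfa|s)$.
The loss and the Bellman operator become
\begin{align*}
\Loss(g,f)&=\frac1n\sum_{(s,\bfa,\mathbf r,s')\in\mathcal D}
\frac{\pi(\bfa|s)}{d_A(\bfa|s)}\big(g(s)-\mathbf r_i-\gamma f(s')\big)^2,\\
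(\T f)(s)&=r_i(s,\pi)+\gamma(P^\pi f)(s),\qquad
(P^\pi f)(s)=\E_{\bfa\sim\pi(\cdot|s),\,s'\sim P(\cdot|s,\bfa)}f(s').
\end{align*}
In all other definitions and in both assumptions, replace $\F_i$ by $\G_i$,
$f(s_0,\pi)$ by $f(s_0)$, and state-action distributions by state
distributions.\footnote{In Theorem 5 of ZBJ the displayed transition operator
includes a reward term. We omit it, since rewards cancel in the difference of
two Bellman residuals.}

\begin{theorem}[V-type guarantee; Theorem 5 of ZBJ]\label{thm:v}
Suppose the version spaces of each policy $\pi$ use a threshold
$\beta_\pi\ge C_A(\pi)\Vmax^2\log(N/\delta)/n+7\epsf$. Then
Proposition~\ref{prop:width}, with $\epsa=2\sqrt{10\beta_\pi+60\epsff}$, and
Theorem~\ref{thm:main} hold for the V-type algorithm.
\end{theorem}

The threshold in the V-type analysis of ZBJ is \eqref{eq:orig} with $\G$ in
place of $\F$ and the first term multiplied by $C_A(\pi)$. It is covered
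exactly as in Corollary~\ref{cor:orig}.

\section{Discussion and Conclusion}

\paragraph{What the proof uses}
The main theorem needs realizability only under $d_D$, to pass the test, and
under the policy's own occupancy $d^\pi$, to predict its return. Completeness
and coverage enter only when one wants the intervals to be short.

\paragraph{Conclusion and open problems}
The guarantee for BCEL follows from one exponential moment, one telescoping sum
and a comparison of interval endpoints. The argument is purely statistical. It
does not address the question, raised by ZBJ, of learning CE and CCE from
offline data in a computationally efficient way.

\begin{thebibliography}{99}
\small
\bibitem[Antos et~al.(2008)]{antos}
A.~Antos, C.~Szepesv\'ari and R.~Munos. Learning near-optimal policies with
Bellman-residual minimization based fitted policy iteration and a single
sample path. \emph{Machine Learning}, 71(1):89--129, 2008.

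\bibitem[Chen and Zhang(2026)]{cz}
C.~Chen and Y.~Zhang. Pessimism-free offline learning in general-sum games via
KL regularization. arXiv:2605.00264, 2026.

\bibitem[Cui and Du(2022)]{cuidu}
Q.~Cui and S.~S. Du. Provably efficient offline multi-agent reinforcement
learning via strategy-wise bonus. \emph{NeurIPS}, 2022. arXiv:2206.00159.

\bibitem[Dann et~al.(2021)]{dann}
C.~Dann, M.~Mohri, T.~Zhang and J.~Zimmert. A provably efficient model-free
posterior sampling method for episodic reinforcement learning.
\emph{NeurIPS}, 2021.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Hong et~al.(2026)]{hong}
H.~Hong, Z.~Wang, Q.~Gu and H.~Wang. Online KL-regularized reinforcement
learning with function approximation under misspecification.
arXiv:2606.06053, 2026.

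\bibitem[Jiang and Xie(2025)]{survey}
N.~Jiang and T.~Xie. Offline reinforcement learning in large state spaces:
Algorithms and guarantees. arXiv:2510.04088, 2025.

\bibitem[Lee et~al.(2022)]{lee}
J.~N. Lee, G.~Tucker, O.~Nachum, B.~Dai and E.~Brunskill. Oracle inequalities
for model selection in offline reinforcement learning. \emph{NeurIPS}, 2022.
arXiv:2211.02016.

\bibitem[Makkar et~al.(2026)]{makkar}
A.~Makkar, B.~Unger, J.~Kwon, M.~Lauri\`ere, E.~Vinitsky and Y.~Efroni.
Towards scaling reinforcement learning to massive populations: Learning
mean-field representations. arXiv:2609.02928, 2026.

\bibitem[Mehta and Williamson(2014)]{mw}
N.~A. Mehta and R.~C. Williamson. From stochastic mixability to fast rates.
\emph{NeurIPS}, 2014. arXiv:1406.3781.

\bibitem[Nguyen-Tang and Arora(2024)]{nta}
T.~Nguyen-Tang and R.~Arora. On sample-efficient offline reinforcement
learning: Data diversity, posterior sampling, and beyond.
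arXiv:2401.03301, 2024.

\bibitem[Russo and Van~Roy(2013)]{rvr}
D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of
optimistic exploration. \emph{NeurIPS}, 2013.

\bibitem[van Erven et~al.(2015)]{vanerven}
T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid and R.~C. Williamson.
Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.

\bibitem[Xie and Jiang(2020)]{xj}
T.~Xie and N.~Jiang. $Q^\star$ approximation schemes for batch reinforcement
learning: A theoretical comparison. \emph{UAI}, 2020.

\bibitem[Xie et~al.(2021)]{xie}
T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro and A.~Agarwal. Bellman-consistent
pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
arXiv:2106.06926.

\bibitem[Zanette and Wainwright(2022)]{zw}
A.~Zanette and M.~J. Wainwright. Bellman residual orthogonalization for
offline reinforcement learning. \emph{NeurIPS}, 2022.

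\bibitem[Zhang, Bai and Jiang(2023)]{zbj}
Y.~Zhang, Y.~Bai and N.~Jiang. Offline learning in Markov games with general
function approximation. \emph{ICML}, 2023. arXiv:2302.02571.
\end{thebibliography}

\appendix

\section{Dependence on the Number of Players}\label{app:players}

This section explains the condition in Corollary~\ref{cor:orig}(b). No other
result depends on it.

\begin{proposition}
Fix $\delta$, and use the threshold \eqref{eq:orig} with shared functions
counted once. There is a sequence of CE instances, indexed by $n$ and
satisfying both assumptions, on which \eqref{eq:main} fails with probability
tending to one.
\end{proposition}

\begin{proof}
Take one state, $\gamma=0$, $R_{\max}=1$ and actions in $\{0,1\}$. Besides
player $1$, there is one player $i$ for each set $B_i\subseteq\{0,1\}^n$ of
size at most $n$, so $m>n$. Let $\chi(\bfa)\in\{0,1\}$ be the parity of the
joint action and $\ell(\bfa)$ its first $n$ bits. Let $d_D$ be uniform and
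$\Pi=\{\pi^0,\pi^1\}$, where $\pi^c$ is uniform on $\{\chi=c\}$. Each player
may keep or flip its action, so every response class equals $\Pi$. Set
$r_1=(1-\chi)/2$ and $\F_1=\{r_1\}$, and for $i\ge2$ set
\[
r_i=\chi\cdot\mathbf 1\{\ell\in B_i\},\qquad
\F_i=\{t\chi:\ t=0,\tfrac1n,\tfrac2n,\dots,1\}.
\]
The string $\ell$ is uniform under $\pi^0$, $\pi^1$ and $d_D$. Using the zero
function for $i\ge2$, both assumptions hold with $\epsf=\epsff=n2^{-n}$. Since
$K=2(n+2)$, we have $\beta\to0$.

With probability tending to one, the fraction $p$ of samples with $\chi=1$ is
at least $1/4$. Let $t_i$ be the fraction of those samples with $\ell\in B_i$.
The loss of $t\chi$ is $p(t-t_i)^2$ plus a constant. Hence every member of the
version space has $|t-t_i|\le\rho:=2\sqrt\beta+1/n$, and all widths are at most
$2\rho$. Taking $\tpi$ with $\sub_i^\pi(\tpi)=0$, the right side of
\eqref{eq:main} at $\pi=\pi^0$ is at most $\epsf+4\sqrt{\epsf}+4\rho\to0$.

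However, some $B_i$ contains all observed strings. That player has $t_i=1$, so
$\widehat{\Gap}(\pi^0)=1$, whereas
$\widehat{\Gap}(\pi^1)\le\max(1/2,2\rho)$. For large $n$ the algorithm returns
$\pi^1$, where player $1$ gains $1/2$ by flipping.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

We assume $\Vmax=1$, after dividing rewards and functions by $\Vmax$, and
$\beta,\epsf,\epsff$ by $\Vmax^2$. Every regression target
$\mathbf r_i+\gamma f(s',\pi)$ then lies in $[0,1]$, because
$R_{\max}=1-\gamma$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:square}
Let $(x,y)$ be random with $y\in[0,1]$, and let $f,g$ take values in $[0,1]$.
Put
\[
Z=(f(x)-y)^2-(g(x)-y)^2,\qquad u=f(x)-\E[y|x],\qquad v=g(x)-\E[y|x].
\]
Then
\begin{equation}\label{eq:square}
\E[e^Z\mid x]\ \le\ e^{2u^2-(u+v)^2/2}\ \le\ 1+7u^2 .
\end{equation}
\end{lemma}

\begin{proof}
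We have $Z=u^2-v^2-2(u-v)(y-\E[y|x])$. By Hoeffding's lemma
(Lemma~\ref{lem:hoeffding}),
\[
\log\E[e^Z\mid x]\le u^2-v^2+\tfrac12(u-v)^2=2u^2-\tfrac12(u+v)^2 .
\]
Since $u^2\in[0,1]$, convexity gives $e^{2u^2}\le1+(e^2-1)u^2\le1+7u^2$.
\end{proof}

\begin{lemma}\label{lem:valid}
Let $\eta=\sqrt{\epsf}/(1-\gamma)$. Under Assumption~\ref{asm:real} and
\eqref{eq:beta}, with probability at least $1-\delta$, for all $i$ and
$\pi\in\ext_i$ we have $f_i^\pi\in\F_i^{\pi,\beta}$ and
$\uv_i^\pi-\eta\le V_i^\pi\le\ov_i^\pi+\eta$.
\end{lemma}

\begin{proof}
If $Z_1,\dots,Z_n$ are i.i.d.\ with $\E e^{Z_j}\le1+c$, then
$\E e^{\sum_jZ_j}\le e^{nc}$, and Markov's inequality gives
\begin{equation}\label{eq:markov}
\Pr\Big(\frac1n\sum_jZ_j>c+\frac{\log(N/\delta)}n\Big)\le\frac\delta N .
\end{equation}
Fix $i$, $\pi\in\ext_i$ and $g\in\F_i$, and let $f=f_i^\pi$, which does not
depend on the data. Apply Lemma~\ref{lem:square} with $x=(s,\bfa)$ and
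$y=\mathbf r_i+\gamma f(s',\pi)$. Here $u=(f-\T f)(x)$, so
$\E e^Z\le1+7\epsf$. The sample mean of $Z$ is $\Loss(f,f)-\Loss(g,f)$, and by
\eqref{eq:markov} it exceeds $\beta$ with probability at most $\delta/N$.
There are $N$ triples $(i,\pi,g)$, so with probability at least $1-\delta$
every $f_i^\pi$ lies in its version space.

On this event $f_i^\pi(s_0,\pi)\in[\uv_i^\pi,\ov_i^\pi]$. For any $f$,
telescoping gives
\begin{equation}\label{eq:tele}
f(s_0,\pi)-V_i^\pi
=\E_\pi\sum_{t\ge0}\gamma^t
\big(f(s_t,\bfa_t)-r_i(s_t,\bfa_t)-\gamma f(s_{t+1},\bfa_{t+1})\big)
=\frac{\E_{d^\pi}[f-\T f]}{1-\gamma}.
\end{equation}
For $f=f_i^\pi$ this is at most $\eta$ in absolute value, by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:valid}. Exchanging the upper and lower
estimates in \eqref{eq:U}, define
$L_i(\pi)=\max_{\pi^\dagger\in\res(\pi)}\uv_i^{\pi^\dagger}-\ov_i^\pi$. For
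every $\pi\in\Pi$ the lemma gives
\[
\max_iL_i(\pi)-2\eta\ \le\ \Gap(\pi)\ \le\ \max_iU_i(\pi)+2\eta .
\]
Since $\hpi$ minimizes $\max_iU_i$,
\[
\Gap(\hpi)-\Gap(\pi)\le4\eta+\max_iU_i(\pi)-\max_iL_i(\pi)
\le4\eta+\max_i\big(U_i(\pi)-L_i(\pi)\big).
\]
This is \eqref{eq:main}. Indeed,
$\Delta_i^{\tpi}+\sub_i^\pi(\tpi)
=\max_{\pi^\dagger}\ov_i^{\pi^\dagger}-\uv_i^{\tpi}$, so with $\tpi$ and
$\pi^\dagger$ ranging over $\res(\pi)$,
\begin{equation}\label{eq:identity}
\min_{\tpi}\big(\Delta_i^{\tpi}+\Delta_i^\pi+\sub_i^\pi(\tpi)\big)
=\max_{\pi^\dagger}\ov_i^{\pi^\dagger}-\max_{\tpi}\uv_i^{\tpi}
+\ov_i^\pi-\uv_i^\pi
=U_i(\pi)-L_i(\pi).
\end{equation}
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:width} and
Corollary~\ref{cor:orig}}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
This time we keep the negative square in \eqref{eq:square}. Since
$v^2\le2(u+v)^2+2u^2$, convexity on $u^2,v^2\in[0,1]$ gives
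\begin{equation}\label{eq:reverse}
\E[e^Z\mid x]\le e^{5u^2/2}e^{-v^2/4}
\le(1+12u^2)(1-v^2/5)\le1+12u^2-v^2/5,
\end{equation}
where we used $e^{5/2}\le13$ and $e^{-1/4}\le4/5$.

Fix $i$, $\pi\in\ext_i$ and $f\in\F_i$, and take $f'$ from
Assumption~\ref{asm:comp}. Apply \eqref{eq:reverse} to the pair $(f',f)$ in
place of $(f,g)$, with $x=(s,\bfa)$ and $y=\mathbf r_i+\gamma f(s',\pi)$. By
\eqref{eq:markov}, with probability at least $1-\delta$ all $N$ triples
$(i,\pi,f)$ satisfy
\[
\Loss(f',f)-\Loss(f,f)\le12\epsff-\tfrac15\|f-\T f\|_{d_D}^2
+\frac{\log(N/\delta)}n .
\]
The last term is at most $\beta$. If $f\in\F_i^{\pi,\beta}$, the left side is
at least $-\beta$, and therefore
$\|f-\T f\|_{d_D}^2\le10\beta+60\epsff=\epsa^2/4$.

The function $h=\Delta f_i^\pi-\gamma P^\pi\Delta f_i^\pi$ is the difference of
the residuals $f-\T f$ of $f_i^{\pi,\max}$ and $f_i^{\pi,\min}$. Hence
$\|h\|_d\le\sqrt{\mathscr C(d;d_D,\F_i,\pi)}\,\epsa$ for every $d$. By
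\eqref{eq:tele} and $d^\pi=\min(d^\pi,d)+(d^\pi-d)_+$,
\[
(1-\gamma)\Delta_i^\pi=\E_{d^\pi}h
\le\E_d|h|+\sum_{s,\bfa}(d^\pi-d)_+(s,\bfa)\,h(s,\bfa),
\]
and $\E_d|h|\le\|h\|_d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
If $K=1$, all widths vanish and $\hpi=\pi$, so assume $K\ge2$. We have $N\le K$
in case (a) and $N\le mK$ in case (b). In both cases
$6N/\delta\le(K/\delta)^{80}$, so \eqref{eq:orig} satisfies \eqref{eq:beta}
with $\delta/6$ in place of $\delta$. Substituting \eqref{eq:orig} into the
definition of $\epsa$ gives its stated order.
\end{proof}

\section{Proofs for Section~\ref{sec:v}}

\begin{proof}[Proof of Theorem~\ref{thm:v}]
Again take $\Vmax=1$. Form the same variables $Z$ as above, now with $x=s$ and
$y=\mathbf r_i+\gamma f(s')$. Let $\E'$ denote expectation under $s\sim d_S$,
$\bfa\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,\bfa)$. Then
$\E'[y|s]=(\T f)(s)$, so \eqref{eq:square} and \eqref{eq:reverse} give
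$\E'e^Z\le1+c$ with, respectively, $c=7\epsf$ and
$c=12\epsff-\frac15\|f-\T f\|_{d_S}^2$.

The weight $\theta=\pi(\bfa|s)/(C_A(\pi)d_A(\bfa|s))$ lies in $[0,1]$. Under
the data distribution, convexity gives
\begin{equation}\label{eq:weight}
\E e^{\theta Z}\le1+\E\big[\theta(e^Z-1)\big]
=1+\frac{\E'e^Z-1}{C_A(\pi)}\le1+\frac{c}{C_A(\pi)} .
\end{equation}
The difference of weighted losses is $C_A(\pi)$ times the sample mean of
$\theta Z$. By \eqref{eq:markov}, it exceeds $c+C_A(\pi)\log(N/\delta)/n$ with
probability at most $\delta/N$. These are the two tail bounds used in
Lemma~\ref{lem:valid} and Proposition~\ref{prop:width}, with an extra factor
$C_A(\pi)$ that $\beta_\pi$ accommodates. The sum \eqref{eq:tele} also
telescopes for functions of the state, and the remaining steps are unchanged.
\end{proof}

\section{An Auxiliary Lemma}

For completeness we include the textbook proof of Hoeffding's lemma.

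\begin{lemma}[\citealp{hoeffding}]\label{lem:hoeffding}
If $y\in[0,1]$ is random and $\lambda\in\mathbb R$, then
$\log\E e^{\lambda(y-\E y)}\le\lambda^2/8$.
\end{lemma}

\begin{proof}
The left side and its derivative in $\lambda$ vanish at $0$. Its second
derivative is the variance of $y$ under the law reweighted by $e^{\lambda y}$,
which is at most $1/4$ because $|y-\frac12|\le\frac12$. Integrate twice.
\end{proof}

\end{document}
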